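# How Few Compliers Are Enough? Minimax Rates in the Mixture Model for Fuzzy Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chib, Greenberg, and Simoni [*Econometric Theory*, 2023, 39, 481–533] model the fuzzy regression discontinuity (RD) design as a mixture of compliers, never-takers, and always-takers, in which type probabilities and error laws do not depend on the forcing variable. We find the minimax rate for the complier effect in this model, jointly in the sample size $n$ and the complier share $q$. We assume Hölder curves of order $\delta\ge1$, no covariates, error variances bounded above and below, and noncomplier shares bounded below. The types need not be separated. With $N=nq^2$, the rate is $\min\{1,\ n^{-\delta/(2\delta+1)}/q,\ \rho\}$. Here $\rho=N^{-\delta/(6\delta+1)}$ for Student-$t$ errors with known degrees of freedom, $\rho=N^{-1/10}$ for Gaussian errors, $\rho=\{\log(e+N)\}^{-1/2}$ for unknown normal scale mixtures, and $\rho=1$ for errors of unrestricted shape. In the first three cases, uniformly consistent estimation is possible exactly when $nq^2\to\infty$. For scale mixtures we also find the sharp constant in the logarithmic regime: it is $2\pi$ times the bound on the error standard deviation.

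## 1. INTRODUCTION

In a fuzzy RD design, the complier average treatment effect (CATE) is usually estimated by the Wald ratio, the jump in the mean outcome divided by the jump in take-up (Hahn, Todd, and Van der Klaauw, 2001). Chib, Greenberg, and Simoni (2023), henceforth CGS, instead model the whole outcome distribution as a mixture over latent types, in the tradition of Imbens and Rubin (1997). Their errors are Student-$t$, and their Section 6 sketches an extension to Dirichlet process scale mixtures of normals. For fixed type probabilities, their Theorem 4.2 gives the contraction rate $(\log n/n)^{\delta/(2\delta+1)}$, where $\delta$ is the smoothness of the regression curves.

We ask how far any procedure can improve on this rate. When the complier share $q$ is fixed, only the logarithm can be removed from a uniform rate. What remains is the rate of Stone (1980), which the Wald ratio attains without a mixture model. The mixture matters when compliers are few. The error of the ratio is then of order
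$$W=n^{-\delta/(2\delta+1)}/q,$$
and the question is whether the shape of the outcome distribution can do better.

For $\delta\geq1$, and under the assumptions of Section 2, we show that the minimax rate is $\min\{1,W,\rho\}$. The term $\rho$ depends on $n$ and $q$ only through $N=nq^2$. It is polynomial in $N$ for Student-$t$ errors, and a slower polynomial for Gaussian errors. For normal scale mixtures it is logarithmic. If the errors are known only to be symmetric and log-concave, the Wald rate cannot be improved at all. Thus the scale mixture extension keeps the full range of complier shares at which the Student-$t$ model allows consistent estimation, but it loses every polynomial gain over the Wald ratio.

Weak first stages in RD designs are studied by Feir, Lemieux, and Marmer (2016) and Noack and Rothe (2024). They construct robust confidence sets from conditional means and do not use the shape of the errors. The closest work on mixtures is Feller et al. (2019). They show that, in principal stratification with Gaussian components, the sign of a small gap between the component means is hard to learn, because it first appears in the third cumulant. Our lower bounds exploit the same ambiguity.

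For two-component mixtures, Heinrich and Kahn (2018) obtain the rate $n^{-1/6}$ under strong identifiability. Hardt and Price (2015) and Manole and Ho (2020) obtain the exponent $1/12$ for Gaussian components with two unknown variances, a slowdown caused by the heat equation. Gadat et al. (2020) allow a vanishing weight and find optimal rates up to logarithms, when the main component is completely known and the rare one is a translate of it. Identification through symmetry, and its failure, are studied by Bordes, Delmas, and Vandekerkhove (2006), Hunter, Wang, and Hettmansperger (2007), and Hohmann and Holzmann (2013). Our example for symmetric errors is in their spirit, and our use of characteristic functions follows Butucea and Vandekerkhove (2014).

These results do not cover the CGS model. There, both component locations are unknown curves that may cross, and the target is a value at one point. The error in estimating the main curve can also exceed the compliers' entire contribution to the mean. Our bounds handle these features and match with no logarithmic gap.

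Section 2 states the assumptions and results. Section 3 constructs the estimator, and Section 4 concludes. The proofs are in the Appendix.

## 2. FUZZY RD DESIGN WITH FEW COMPLIERS

### 2.1. Assumptions

We observe $n$ independent copies of $(y,x,z)$, the outcome, the treatment, and the forcing variable. The threshold is zero. Fix constants $\delta\ge1$, $L>0$, $c_0\in(0,1/4]$, and $0<\underline\sigma<\bar\sigma$.

Let $m$ be the largest integer strictly below $\delta$. Write $\mathcal H(L)$ for the functions whose derivatives of orders $0,\dots,m$ are bounded by $L$ and that satisfy $|g^{(m)}(z)-g^{(m)}(z')|\le L|z-z'|^{\delta-m}$. Such functions are $L$-Lipschitz.

**Assumption 1** (Types). The variable $z$ takes values in $[-1,1]$, where its density is at least $c_0$. Independently of $z$, a subject is a complier, never-taker, or always-taker with probabilities $q>0$, $q_n\ge c_0$, and $q_a\ge c_0$. The treatment of these types is $I[z\ge0]$, $0$, and $1$, respectively.

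**Assumption 2** (Outcomes). Index untreated compliers, treated compliers, never-takers, and always-takers by $j=0,1,0n,1a$. Given $z$ and the type, $y-g_j(z)$ has density $f_j$. The curves belong to $\mathcal H(L)$, on $[-1,0]$ for $g_0$, on $[0,1]$ for $g_1$, and on $[-1,1]$ for $g_{0n}$ and $g_{1a}$.

**Assumption 3** (Errors). Each $f_j$ has mean zero and its own unknown variance in $[\underline\sigma^2,\bar\sigma^2]$. All four belong to one known class $\mathcal E$ from Table 1.

As in the likelihood of CGS, the type probabilities and error laws are constant in $z$. As in their large sample theory, there are no covariates. The curves and variances of different types may coincide.

Let $\mathcal P_q(\mathcal E)$ be the resulting model with complier share $q\in(0,1-2c_0]$. The CATE is $\theta=g_1(0)-g_0(0)$. Put
$$N=nq^2,\qquad W=n^{-\delta/(2\delta+1)}/q,\qquad \epsilon_n(q)=\min\{1,W,\rho(N)\}.$$

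**Table 1.** Error classes and rates.

| Class | Errors | $\rho(N)$ | Order of $q$ at which $\rho\asymp W$ |
|---|---|---|---|
| $\mathcal E_t$ | Student-$t$, known $\nu>2$ | $N^{-\delta/(6\delta+1)}$ | $n^{-4\delta^2/\{(2\delta+1)(4\delta+1)\}}$ |
| $\mathcal E_G$ | Gaussian | $N^{-1/10}$ | $n^{-(8\delta-1)/(16\delta+8)}$ |
| $\mathcal E_M$ | scale mixtures of centered normals | $\{\log(e+N)\}^{-1/2}$ | $n^{-\delta/(2\delta+1)}\sqrt{\log n}$ |
| $\mathcal E_A$ | all densities | $1$ | $n^{-\delta/(2\delta+1)}$ |

### 2.2. Large Sample Analysis

Constants may depend on $\delta,L,c_0,\underline\sigma,\bar\sigma$, and $\nu$, but not on $n$ or $q$.

**THEOREM 2.1.** *Let Assumptions 1–3 hold, with $\mathcal E$ any class in Table 1.*

*(i) There is $c>0$ such that, for all $n$, all $q$, and every estimator $\hat\theta$, even one that uses $q$,*
$$\sup_{P\in\mathcal P_q(\mathcal E)}P\big(|\hat\theta-\theta|\ge c\,\epsilon_n(q)\big)\ge\tfrac14 .$$
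*For $\mathcal E_A$, this remains true when the errors are required to be symmetric and log-concave.*

*(ii) There is an estimator $\hat\theta$, which does not use $q$, with the following property. For every $\alpha>0$ there is $M$ such that, for all $n$ and $q$,*
$$\sup_{P\in\mathcal P_q(\mathcal E)}P\big(|\hat\theta-\theta|>M\epsilon_n(q)\big)\le\alpha .$$

Applying part (i) to the posterior median gives a limit for every prior.

**COROLLARY 2.1.** *For any prior and any $n$ and $q$, there is $P\in\mathcal P_q(\mathcal E)$ under which, with probability at least $1/4$, at least half of the posterior mass of the CATE lies at distance $c\,\epsilon_n(q)$ or more from the true value.*

Since $W\ge N^{-1/2}$, uniform consistency under $\mathcal E_t$, $\mathcal E_G$, or $\mathcal E_M$ is possible if and only if $nq^2\to\infty$. Under $\mathcal E_A$ it is possible if and only if $qn^{\delta/(2\delta+1)}\to\infty$. For example, let $\delta=1$ and $q=n^{-1/3}$. The four rates are then $n^{-1/21}$, $n^{-1/30}$, $(\log n)^{-1/2}$, and $1$.

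In the logarithmic regime the constant can be determined as well.

**THEOREM 2.2.** *Let Assumptions 1–3 hold with $\mathcal E=\mathcal E_M$. Let $q$ vary with $n$ so that $N\to\infty$ and $W\sqrt{\log N}\to\infty$. Define*
$$R_n(\kappa)=\inf_{\hat\theta}\sup_{P\in\mathcal P_q(\mathcal E_M)}P\Big(|\hat\theta-\theta|>\frac{\kappa\,\bar\sigma}{\sqrt{\log N}}\Big).$$
*Then $R_n(\kappa)\to0$ for $\kappa>2\pi$, and $\liminf R_n(\kappa)\ge1/2$ for $0<\kappa<2\pi$.*

### 2.3. Main Idea of the Proofs

To the left of the threshold, the untreated are a mixture of compliers and never-takers, with error densities $f_c$ and $f$, say. Place the compliers at $\pm\Delta$ and the never-takers at $\mp a$, where $q\Delta=q_na$, so that the mean is the same for both signs:
$$p_\pm(y)=qf_c(y\mp\Delta)+q_nf(y\pm a).$$
Let $\mathsf u_x$ be the uniform law on $[-x,x]$. Since $(f*\mathsf u_x)'(y)=\{f(y+x)-f(y-x)\}/(2x)$,
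$$p_+-p_-=2q\Delta\,(f*\mathsf u_a-f_c*\mathsf u_\Delta)'. \tag{2.1}$$
The difficulty of learning the sign therefore depends on how well the error class can offset a small uniform convolution.

With Student-$t$ errors, the mismatch is of order $\Delta^2$. With Gaussian errors, reducing the complier variance by $\Delta^2/3$ leaves a mismatch of order $\Delta^4$. This variance is common to all $z$, so the construction must cover a whole side of the threshold, and the exponent is free of $\delta$. A scale mixture can reduce the variance by a random amount. We use the time at which three-dimensional Brownian motion leaves a ball of radius $\Delta$, because one coordinate of the exit point is exactly uniform. The mismatch is then exponentially small, and the first Dirichlet eigenvalue of the ball produces the constant $\pi$. The law of this exit time is classical; see Biane, Pitman, and Yor (2001).

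For the upper bounds, we estimate the compliers' characteristic function up to one nuisance direction, which absorbs the error in the never-takers' curve. The main work is to show that this information determines the gap between the two curves at the threshold.

## 3. THE ESTIMATOR

### 3.1. Sample Data and the Wald Ratio

Let $\hat\pi_-$ and $\hat\pi_+$ be the fractions untreated on the left and right of zero. Put $\hat q=\hat\pi_--\hat\pi_+$ and $\hat p=\hat q/\hat\pi_-$. The latter estimates $p=q/(q+q_n)$.

A *cell* is one side of the threshold, or its intersection with $\{x=0\}$ or $\{x=1\}$. Within a cell, write $u=|z|$. Split the sample into two halves. For a given cell, let $y(u)$ be the outcome of the second-half observation nearest to $u\in[0,1]$, or zero if there is none.

Take a polynomial $K$ with $\int_0^1K(s)s^jds=I[j=0]$ for $0\le j\le m$. We estimate the cell's mean at the threshold by
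$$\hat\mu=h_0^{-1}\int_0^{h_0}K(u/h_0)\,y(u)\,du,\qquad h_0=n^{-1/(2\delta+1)}.$$
The *Wald estimator* is $(\hat\mu_{\{z\ge0\}}-\hat\mu_{\{z<0\}})/\hat q$.

Each cell also has a pilot curve $\hat g(u)$. To compute it, form the nearest-neighbor function from the first half, average it over each of $\lceil n^{1/3}\rceil$ equal bins, and truncate to $[-L,L]$.

### 3.2. The Shape Estimator

Let $\mathcal E\ne\mathcal E_A$. Denote the characteristic functions of $f_0$ and $f_{0n}$ by $\varphi_0$ and $\varphi$. Define
$$d(u)=g_0(-u)-g_{0n}(-u),\qquad Z_t(u)=\varphi_0(t)e^{itd(u)}.$$
From the cell $\{z\ge0,x=0\}$, which contains only never-takers, compute
$$\hat\varphi(t)=\int_0^1\cos\{t(y(u)-\hat g(u))\}\,du.$$
From the mixed cell $\{z<0,x=0\}$, compute
$$\hat Z_t(u)=\hat\varphi(t)+\big\{e^{it(y(u)-\hat g(u))}-\hat\varphi(t)\big\}/\hat p .$$

For a function $F$ on $[0,1]$, let $\|F\|_h=h^{-1}\sup_{s\le h}|\int_0^sF|$. For a family $F=(F_t)$, define the seminorm
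$$\mathcal D_{h,T}(F;\varphi)=\inf_{\xi}\int_0^T\|F_t-it\varphi(t)\xi\|_h\,dt,$$
where $\xi$ ranges over bounded measurable real functions of $u$. Table 2 gives the tuning constants, with $\rho=\rho(N)$ and $\ell=\log N$.

**Table 2.** Tuning constants.

| Class | $T$ | Pairs $(h,\eta)$ |
|---|---|---|
| $\mathcal E_t$ | $2$ | $(\rho^{1/\delta},\rho^3)$ and $(\rho^2,\rho^2)$ |
| $\mathcal E_G$ | $2$ | $(1,\rho^5)$ |
| $\mathcal E_M$ | $\bar\sigma^{-1}(\ell-12\log\ell)^{1/2}$ | $(\ell^{-2},\ell^3N^{-1/2})$ |

A *candidate* is a family $\tilde Z_t=\tilde\varphi_0(t)e^{it\tilde d}$, where $\tilde d\in\mathcal H(2L)$ and $\tilde\varphi_0$ is the characteristic function of a density allowed by Assumption 3. Choose a candidate that minimizes
$$\sum_{(h,\eta)}\eta^{-1}\mathcal D_{h,T}(\hat Z-\tilde Z;\hat\varphi)$$
to within one. Searching over a countable dense set makes the choice measurable.

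For $\mathcal E_t$ and $\mathcal E_G$, put $\hat d=\tilde d(0)$. For $\mathcal E_M$, put
$$\hat d=\tilde d(0)\,I[\,|\tilde d(0)|>\zeta\,],\qquad \zeta=(\pi+8/\ell)/T .$$
Estimate $g_0(0)$ by $\hat\mu_{\{z\ge0,x=0\}}+\hat d$. Estimate $g_1(0)$ in the same way, with the sides and treatment labels exchanged. The difference is the *shape estimator*.

### 3.3. Choosing Between the Two

If $\hat q$ is undefined or nonpositive, set $\hat\theta=0$. Otherwise round $\hat q$ to the nearest integer power of two, $q^\circ$, and compute $N^\circ$, $W^\circ$, and the tuning constants from $q^\circ$. Fix $N_1$ such that Table 2 gives $T\ge2$ and $h\le1$ for all $N\ge N_1$.

Use the shape estimator if $\mathcal E\neq\mathcal E_A$, $N^\circ\ge N_1$, and $\rho(N^\circ)\le W^\circ$. Use the Wald estimator otherwise. Truncating the result to $[-2L,2L]$ gives $\hat\theta$.

## 4. CONCLUSIONS

Under Assumptions 1–3, restricting the errors to Student-$t$ laws, Gaussian laws, or normal scale mixtures lowers the threshold for consistency from $q\asymp n^{-\delta/(2\delta+1)}$ to $q\asymp n^{-1/2}$. Between these thresholds the best rates are slow, and they depend heavily on the error class. The estimator of Section 3 is designed to establish the rates rather than for computation. We have not shown that the spline posterior of CGS attains them when $q\to0$.

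## A. PROOFS

### A.1. Notation

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $X=O_P(b)$ if, for each $\alpha>0$, there are $M$ and $N_0$ such that $P(|X|>Mb)\le\alpha$ throughout the model whenever $N\ge N_0$. The centered normal density with variance $s$ is $\gamma_s$.

By Jensen's inequality, every characteristic function allowed under $\mathcal E_t$, $\mathcal E_G$, or $\mathcal E_M$ satisfies
$$e^{-\bar\sigma^2t^2/2}\le\varphi(t)\le1. \tag{A.1}$$

### A.2. Proofs of the Lower Bounds

*The curves.* Let $z$ be uniform and $q_n=q_a=(1-q)/2$. Take a small $\Delta>0$ and put $a=q\Delta/q_n\le\Delta/c_0$. Fix a smooth $b:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

For a large constant $A$, let $k=(Aa)^{1/\delta}$. Let $h=(A\Delta)^{1/\delta}$ for $\mathcal E_t$, and $h=2$ for the other classes. Define
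$$g_0^\pm(z)=\pm\Delta b(z/h),\qquad g_{0n}^\pm(z)=\begin{cases}\mp a\,b(z/h),&z<0,\\ \mp a\,b(z/k),&z\ge0,\end{cases}$$
together with $g_1^\pm(z)=-g_0^\pm(-z)$ and $g_{1a}^\pm(z)=-g_{0n}^\pm(-z)$.

These curves are constant near zero. By scaling, they belong to $\mathcal H(L)$ when $A$ is large and $\Delta$ is then taken small. The two effects are $\theta^\pm=\mp2\Delta$. Under both laws $P_\pm$, compliers have a symmetric error density $f_c$ and the other types have a symmetric error density $f$, chosen below.

*The divergence.* Put $v=\bar\sigma^2$ and $\|F\|_*^2=\int F^2/f_*$. Here $f_*=f$ for $\mathcal E_t$, and $f_*(y)=e^{-3y^2/(4v)}$ otherwise. Each choice below satisfies
$$f(\cdot+x)\ge cf_*,\qquad \|f'(\cdot+x)\|_*\le C\qquad(|x|\le1). \tag{A.2}$$
For the Student-$t$ density this is immediate. In the other cases, $f$ is a mixture of normal densities with means in $[-1,1]$ and variances in a fixed compact subset of $(0,v]$. At least half of its weight is on variances above $0.9v$. These properties give (A.2).

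Let
$$\Gamma=\sup_{-1\le z\le0}\big\|(f*\mathsf u_{ab(z/h)}-f_c*\mathsf u_{\Delta b(z/h)})'\big\|_* .$$
By (2.1) and (A.2), the cell $\{z<0,x=0\}$ contributes at most $Chq^2\Delta^2\Gamma^2$ to $\chi^2(P_+,P_-)$. The cell $\{z\ge0,x=0\}$ contributes at most $Cka^2$. The treated cells are reflections of these. Since $n(qW)^{2+1/\delta}=1$,
$$n\chi^2(P_+,P_-)\le C\big\{(\Delta/W)^{2+1/\delta}+Nh\Delta^2\Gamma^2\big\}. \tag{A.3}$$

*Student-$t$ errors.* Take $f_c=f$, with variance $v$. We have $|f'''(y+x)|\le Cf(y)$ for $|x|\le1$, so Taylor's theorem gives $\Gamma\le C\Delta^2$. The last term in (A.3) is at most $CN\Delta^{6+1/\delta}$.

*Gaussian errors.* Take $f_c=\gamma_{v-\Delta^2/3}$ and $f=\gamma_{v-a^2/3}$. Put $s=v-x^2/3$. By Taylor's theorem and $\partial_s\gamma_s=\gamma_s''/2$, both $(\gamma_s*\mathsf u_x)'$ and $\gamma_v'$ equal $\gamma_s'+x^2\gamma_s'''/6$ up to $O(x^4)$ in $\|\cdot\|_*$. Hence $\Gamma\le C\Delta^4$, and the last term in (A.3) is at most $CN\Delta^{10}$.

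*Unrestricted errors.* With $s=v-\max(a,\Delta)^2/3$, take $f_c=\gamma_s*\mathsf u_a$ and $f=\gamma_s*\mathsf u_\Delta$. These are symmetric and log-concave, and $\Gamma=0$.

*Scale mixtures.* Fix $w\in(0,v)$ and $\lambda\in(0,\pi)$. Let $B$ be a three-dimensional Brownian motion from the origin, with first coordinate $X$. Let $S_x$ be its exit time from the ball of radius $x$, and put $S=\min(S_x,w)$. Define
$$F_x=\mathbf E\,\gamma_{v-S},\qquad f_c=F_\Delta,\qquad f=F_a .$$
Since $\mathbf ES_x=x^2/3$, these densities have admissible variances for small $\Delta$. By Markov's inequality they also have the weight property used for (A.2).

By rotation invariance, $B_{S_x}$ is uniform on the sphere and independent of $S_x$. Thus $X_{S_x}$ has law $\mathsf u_x$ and is independent of $S$. This fact and the strong Markov property give, respectively,
$$(F_x*\mathsf u_x)(y)=\mathbf E\,\gamma_{v-S}(y-X_{S_x}),\qquad \gamma_v(y)=\mathbf E\,\gamma_{v-S}(y-X_S).$$
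The integrands agree unless $S_x>w$, and both shifts are at most $x$ in absolute value. Therefore
$$\|(F_x*\mathsf u_x-\gamma_v)'\|_*\le C\,P(S_x>w).$$

The process $e^{\lambda^2t/(2x^2)}\sin(\lambda|B_t|/x)/(\lambda|B_t|/x)$ is a martingale started at one. Stopping it at $S$ gives $P(S_x>w)\le(\lambda/\sin\lambda)e^{-\lambda^2w/(2x^2)}$. It follows that
$$\Gamma^2\le C_{\lambda,w}\exp\{-\lambda^2w/\max(a,\Delta)^2\}. \tag{A.4}$$

*Proof of Theorem 2.1(i).* Take $\Delta=c\,\epsilon_n(q)$, with $\lambda=1$ and $w=v/2$ in (A.4). In each class, a small enough $c$ makes (A.3) at most $1/2$. The Kullback–Leibler divergence is bounded by $\chi^2$, so Pinsker's inequality gives $\mathrm{TV}(P_+^n,P_-^n)\le1/2$. By Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), any estimator errs by at least $2\Delta$ with probability at least $(1-\mathrm{TV})/2$ under one of the two laws. ∎

*Proof of the lower bound in Theorem 2.2.* Choose $\kappa'\in(\kappa/2,\pi)$ and $\Delta=\kappa'\bar\sigma/\sqrt{\log N}$. Choose $\lambda$ and $w$ with $\lambda^2w>\kappa'^2v$. The hypotheses imply $\Delta/W\to0$ and $q\to0$, so eventually $a\le\Delta$. By (A.4), $N\Gamma^2\to0$. Thus (A.3), and with it the total variation distance, tends to zero. Since $2\Delta>\kappa\bar\sigma/\sqrt{\log N}$, the two-point argument completes the proof. ∎

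### A.3. Proofs of the Upper Bounds

We use Lemmas A.1–A.3, proved in Section A.4.

In every cell the conditional mean of $y$ belongs to $\mathcal H(L)$. Lemma A.1 and Taylor's theorem show that each $\hat\mu$ has error $O_P(n^{-\delta/(2\delta+1)})$. The jump in $\mathbf E[y|z]$ is $q\theta$, and $\hat q-q=O_P(n^{-1/2})$. Hence the Wald estimator has error $O_P(W+N^{-1/2})=O_P(W)$.

If $N$ is bounded, then $\epsilon_n(q)$ is bounded below, and truncation suffices. Truncation and the Wald bound also settle $\mathcal E_A$.

For large $N$, with high probability $q^\circ$ is one of at most five powers of two in $[q/4,4q]$. By a union bound, we may treat it as fixed. Then $W^\circ\asymp W$ and $\rho(N^\circ)\asymp\rho(N)$. It remains to bound the shape estimator when $\rho(N^\circ)\le W^\circ$.

In that case $cN^{-1/6}\le\rho(N)\le CW\le Cn^{-1/3}/q$, which implies $q\le Cn^{-1/4}$. For each pair in Table 2, we have $T^4(Nh)^{-1/2}\le C\eta$, and $\eta\le1$ for large $N$. The true $Z$ is a candidate. Lemma A.2(i), the choice of $\tilde Z$, and the triangle inequality give $\mathcal D_{h,T}(Z-\tilde Z;\hat\varphi)=O_P(\eta)$. Lemma A.2(ii) then gives
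$$\mathcal D_{h,T}(Z-\tilde Z;\varphi)=O_P(\eta).$$

Now apply Lemma A.3 with $N^\circ$ in place of $N$. For $\mathcal E_t$ and $\mathcal E_G$, it gives $\hat d-d(0)=O_P(\rho)$. For $\mathcal E_M$, with probability tending to one uniformly as $N\to\infty$,
$$|\hat d-d(0)|\le\zeta+4L/\ell=(\pi+o(1))\,\bar\sigma/\sqrt{\log N}.$$
The same bounds hold for the treated subjects. The errors of the $\hat\mu$ are $O_P(N^{-1/3})$, and $N^{-1/3}=o(\rho)$. This proves Theorem 2.1(ii).

Under the hypotheses of Theorem 2.2, $W/\rho\to\infty$, so the shape estimator is selected with probability tending to one. Adding the errors for $g_0(0)$ and $g_1(0)$ gives the constant $2\pi$. ∎

### A.4. Technical Lemmas

**LEMMA A.1.** *Fix a cell and either half of the sample, with nearest-neighbor function $y(u)$. Let $H$ satisfy $|H(0)|\le C$ and $\mathbf E[|H(y)|^2\mid u]\le C$ in the cell. Suppose that $\mu(u)=\mathbf E[H(y)\mid u]$ has Lipschitz constant at most $C\sqrt n$. For any nonrandom function $w$ with $|w|\le C$ and any interval $I=[a,a+h]\subset[0,1]$,*
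$$\mathbf E\sup_{s\le h}\Big|\int_a^{a+s}w(u)\{H(y(u))-\mu(u)\}\,du\Big|^2\le Ch/n .$$

*Proof.* An empty cell has probability at most $Ce^{-cn}$ and contributes at most $Ch^2e^{-cn}$. Otherwise, let $J_i\subset[0,1]$ be the interval of points nearest to the observation $u_i$, and let $J(u)$ be the interval containing $u$.

If $|J(u)|>2x$, then one of $(u-x,u)$ and $(u,u+x)$ lies in $[0,1]$ and contains at most one observation. The subdensity of $u$ in the cell is at least $c_0^2$, so this event has probability at most $Ce^{-cnx}$. Thus $\mathbf E|J(u)|^j\le Cn^{-j}$ for $j=1,2$.

Given the positions, the variables $H(y_i)-\mu(u_i)$ are independent and centered, with bounded variance. Their contribution to the integral is a partial sum over complete intervals plus one incomplete term. By Doob's inequality, the conditional second moment of its supremum is at most $C\sum_i|J_i\cap I|^2\le C\int_I|J(u)|du$. The remaining bias is at most $C\sqrt n\int_I|J(u)|du$, whose second moment is at most $Ch^2/n$. ∎

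**LEMMA A.2.** *Let $\mathcal E\ne\mathcal E_A$, $q\le Cn^{-1/4}$, $0<h\le1$, and $2\le T\le\sqrt n$.*

*(i) $\mathcal D_{h,T}(\hat Z-Z;\hat\varphi)=O_P(T^4(Nh)^{-1/2})$.*

*(ii) Simultaneously for all families $F$ with $|F|\le2$,*
$$\mathcal D_{h,T}(F;\varphi)\le\mathcal D_{h,T}(F;\hat\varphi)+\{1+\mathcal D_{h,T}(F;\hat\varphi)\}\,O_P(T^4n^{-1/2}).$$

*Proof.* In either untreated cell, let $\beta(u)$ be the never-takers' curve minus $\hat g(u)$. The cell mean differs from that curve by at most $2Lp$, and $p\asymp q$. Lemma A.1 gives
$$|\beta|\le2L,\qquad \mathbf E\beta(u)^2\le C(n^{-2/3}+p^2)\le Cn^{-1/2}.$$

Condition on the first half, and apply Lemma A.1 with $H(y)=e^{ity}$ and $w=e^{-it\hat g}$. In the pure cell, $w\mu=\varphi(t)e^{it\beta}$. Taking real parts gives, for $t\le T$,
$$\mathbf E|\hat\varphi(t)-\varphi(t)|\le C(1+t^2)n^{-1/2}. \tag{A.5}$$
In the mixed cell,
$$w\mu=e^{it\beta}\{\varphi+p(Z_t-\varphi)\}=\varphi+p(Z_t-\varphi)+it\beta\varphi+O(t^2\beta^2+p^2).$$
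Together with Lemma A.1 and (A.5), this yields
$$e^{it(y(u)-\hat g(u))}=\hat\varphi+p(Z_t-\hat\varphi)+it\beta\hat\varphi+R_t,\qquad \mathbf E\|R_t\|_h\le CT^3(nh)^{-1/2}.$$
Consequently,
$$\hat Z_t-Z_t-it\hat\varphi\,\beta/\hat p=(p/\hat p-1)(Z_t-\hat\varphi)+R_t/\hat p .$$
Since $p/\hat p-1=O_P(N^{-1/2})$, the choice $\xi=\beta/\hat p$ proves (i).

By (A.1) and (A.5), $\int_0^1t|\hat\varphi(t)|dt\ge c$ with high probability. On this event, any $\xi$ with $\int_0^T\|F_t-it\hat\varphi\xi\|_hdt\le s$ satisfies $\|\xi\|_h\le C(1+s)$. Replacing $\hat\varphi$ by $\varphi$ adds at most $\|\xi\|_h\int_0^Tt|\hat\varphi-\varphi|dt$ to the integral. Now (A.5) proves (ii). ∎

The last lemma is deterministic.

**LEMMA A.3** (Inversion). *For each $K_0>0$ there are $M$ and $N_0$ with the following property. Suppose that $N\ge N_0$ and that a candidate satisfies $\mathcal D_{h,T}(Z-\tilde Z;\varphi)\le K_0\eta$ for each pair of its class in Table 2.*

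*(i) For $\mathcal E_t$ and $\mathcal E_G$, $|d(0)-\tilde d(0)|\le M\rho$.*

*(ii) For $\mathcal E_M$, either $\max\{|d(0)|,|\tilde d(0)|\}\le\zeta$ or $|d(0)-\tilde d(0)|\le4L/\ell$.*

**Proof of (i): preliminaries.** If the claim fails, there is a sequence of configurations with
$$\rho\to0,\qquad |d(0)-\tilde d(0)|/\rho\to\infty. \tag{A.6}$$
Order symbols refer to this sequence, and we pass to subsequences freely.

Put $r=\varphi_0/\varphi$ and
$$U_t(x)=r(t)\cos tx,\qquad V_t(x)=2r(t)\sin tx-r(2t)\sin2tx .$$
Define $\tilde U,\tilde V$ in the same way from $\tilde\varphi_0/\varphi$. The nuisance term $it\varphi\xi$ has no real part. After division by $\varphi$, it also cancels from twice the imaginary part at $t$ minus the imaginary part at $2t$. By (A.1), each pair $(h,\eta)$ therefore satisfies
$$\int_0^1\big\{\|U_t(d)-\tilde U_t(\tilde d)\|_h+\|V_t(d)-\tilde V_t(\tilde d)\|_h\big\}dt=O(\eta). \tag{A.7}$$

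For $x\ne0$, the function $t\mapsto V_t(x)$ is analytic on $(0,\infty)$ and is nonzero at $t=\pi/(2|x|)$. As $V_t$ is odd in $x$,
$$\int_0^1|V_t(x)-V_t(-x)|\,dt=0\quad\Longrightarrow\quad x=0. \tag{A.8}$$

Let $t_*=\min\{1,1/(2L)\}$. We will use Markov's inequality to choose $t_1\in[t_*/4,t_*/2]$ and $t_2\in[3t_*/4,t_*]$ at which an integrand is at most a constant times its integral. At these frequencies, $\cos(t_jd)$ and $\cos(t_j\tilde d)$ are at least $\cos1$. The product formula for the cosine gives
$$\psi_2(s):=-\log\cos\sqrt s=\sum_{k\ge1}c_ks^k\quad(0\le s\le1),\qquad c_k>0,\quad c_1=\tfrac12 .$$

**Proof of (i) for Student-$t$ errors.** Let $\Phi$ be the characteristic function of the unit-variance $t_\nu$ law. Let $\sigma_0,\tilde\sigma_0,\sigma$ be the standard deviations corresponding to $\varphi_0,\tilde\varphi_0,\varphi$.

*Step 1: the scale and the size of the gap.* The curves are Lipschitz, so (A.7) with $h=\eta=\rho^2$ gives
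$$\int_0^1\big\{|U_t(d(0))-\tilde U_t(\tilde d(0))|+|V_t(d(0))-\tilde V_t(\tilde d(0))|\big\}dt=O(\rho^2). \tag{A.9}$$
The function $\Phi(\sqrt s)$ is the Laplace transform of a nondegenerate positive variable. Hence $\psi_1(s)=-\log\Phi(\sqrt s)$ has $\psi_1'>0$ and $\psi_1''<0$ on $(0,\infty)$.

Choose $t_1,t_2$ for (A.9) and take logarithms of $U$ and $\tilde U$. We obtain
$$\alpha_j(\sigma_0^2-\tilde\sigma_0^2)+\beta_j\{d(0)^2-\tilde d(0)^2\}=O(\rho^2),\qquad j=1,2.$$
Here $\alpha_j$ is the average of $\psi_1'(t_j^2s)$ over $s$ between $\sigma_0^2$ and $\tilde\sigma_0^2$. Likewise, $\beta_j$ is the average of $\psi_2'(t_j^2s)$ between $d(0)^2$ and $\tilde d(0)^2$.

These coefficients are positive and bounded, with $\alpha_1-\alpha_2\ge c$ and $\beta_2\ge\beta_1\ge1/2$. The determinant is thus at least $c/2$, and
$$\sigma_0-\tilde\sigma_0=O(\rho^2),\qquad |d(0)|-|\tilde d(0)|=O(\rho).$$
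By (A.6), $d(0)$ and $\tilde d(0)$ have opposite signs. Taking limits in (A.9) and using (A.8) shows that both tend to zero. Hence $d$ and $\tilde d$ tend to zero uniformly on $[0,h]$, where from now on $h=\rho^{1/\delta}$.

*Step 2: a monotone combination of frequencies.* Uniformly for $t\in[1/2,1]$,
$$V_t'(x)=(\sigma_0-\sigma)A(t)+B(t)x^2+O(x^4),$$
where
$$A(t)=\frac{2t\{r(t)-r(2t)\}}{\sigma_0-\sigma},\qquad B(t)=t^3\{4r(2t)-r(t)\},$$
and $A$ is extended continuously to $\sigma_0=\sigma$. We claim that $A$ and $B$ are linearly independent.

The function $\Phi(t)$ is proportional to $s^{\nu/2}K_{\nu/2}(s)$, where $s=t\sqrt{\nu-2}$ and $K_{\nu/2}$ is the modified Bessel function. Thus
$$\lambda(t):=\frac{\Phi'(t)}{\Phi(t)}=-\sqrt{\nu-2}\,\frac{K_{\nu/2-1}(s)}{K_{\nu/2}(s)}\to-\sqrt{\nu-2}\qquad(t\to\infty).$$
If $\sigma_0=\sigma$, then $A(t)=2t^2\{\lambda(\sigma t)-2\lambda(2\sigma t)\}$ and $B(t)=3t^3$, so $tA/B$ has a finite nonzero limit. If $\sigma_0\ne\sigma$, then $r(2t)/r(t)$ tends to zero or infinity, so $t^2A/B$ has a finite nonzero limit. In both cases $A/B$ is not constant. By analyticity, $A$ and $B$ are independent on $[1/2,1]$.

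Their Gram matrix is continuous in $(\sigma_0,\sigma)$, which ranges over a compact set. So there is a uniformly bounded function $\omega$ on $[1/2,1]$ with $\int\omega A=0$ and $\int\omega B=1$. Put $G(x)=\int\omega(t)V_t(x)dt$ and $\tilde G(x)=\int\omega(t)\tilde V_t(x)dt$. In a fixed neighborhood of zero,
$$x^2/2\le G'(x)\le2x^2,\qquad |\tilde G(x)-G(x)|\le C\rho^2|x| . \tag{A.10}$$

*Step 3: the sign.* Rescale $[0,h]$ to $[0,1]$. Let $P$ and $Q$ be the Taylor polynomials of degree $m$ at zero of the rescaled $d-\tilde d$ and $d$. Both remainders are $O(h^\delta)=O(\rho)$. Put $a=\|P\|_\infty$ and $b=a+\|Q\|_\infty$. By (A.6), $a/\rho\to\infty$.

By (A.10), $G(d)-G(\tilde d)=w\,(d-\tilde d)$ for a function $w\asymp d^2+\tilde d^2$. In particular,
$$c(P^2+Q^2)-C\rho^2\le w\le Cb^2 .$$
A product of nonzero polynomials is nonzero. Compactness of the unit sphere of polynomials of degree at most $m$ therefore gives $\int(P^2+Q^2)P^2\ge ca^2b^2$. It follows that, eventually,
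$$\int_0^1\{G(d)-G(\tilde d)\}P\ \ge\ ca^2b^2-C\rho^2a^2-C\rho ab^2\ \ge\ \tfrac c2a^2b^2 .$$

On the other hand, integration by parts, the bound $\|P'\|_\infty\le Ca$, and (A.7) with $\eta=\rho^3$ give $\int\{G(d)-\tilde G(\tilde d)\}P=O(a\rho^3)$. By (A.10), $\int\{\tilde G(\tilde d)-G(\tilde d)\}P=O(ab\rho^2)$. Hence $ab=O(\rho^2)$, which contradicts $b\ge a\gg\rho$.

**Proof of (i) for Gaussian errors.** Now $r(t)=e^{-vt^2/2}$, where $v$ is the complier variance minus the never-taker variance. Define $\tilde v$ similarly. Write $\langle\cdot\rangle_I$ for the average over an interval $I\subset[0,1]$. Choose $t_1,t_2$ for (A.7), where $h=1$. For every $I$ and $t\in\{t_1,t_2\}$,
$$|\langle U_t(d)-\tilde U_t(\tilde d)\rangle_I|+|\langle V_t(d)-\tilde V_t(\tilde d)\rangle_I|=O(\rho^5/|I|). \tag{A.11}$$

*Step 1: the size of the gap.* Fix $u$ and an interval $I\ni u$ of length $\rho$. Define
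$$\Lambda(F)=t_1^{-2}\log\langle\cos t_1F\rangle_I-t_2^{-2}\log\langle\cos t_2F\rangle_I .$$
Since $t^{-2}\log r(t)$ does not depend on $t$, (A.11) gives $\Lambda(d)-\Lambda(\tilde d)=O(\rho^4)$.

For a constant function $x$, we have $\Lambda(x)=\sum_{k\ge2}c_k(t_2^{2k-2}-t_1^{2k-2})x^{2k}$. Thus $|\Lambda(x)-\Lambda(\tilde x)|\ge c|x^4-\tilde x^4|$.

The derivative of $t^{-2}\log\langle\cos tF\rangle_I$ in a direction $H$ is $-\langle HF\rangle_I+O(\|H\|_\infty\|F\|_\infty^3)$, with norms taken over $I$. The leading term cancels in $\Lambda$. We use this to replace $d$ and $\tilde d$ by their values at $u$. With $b=\max\{|d(u)|,|\tilde d(u)|\}$, we get
$$b^3\big||d(u)|-|\tilde d(u)|\big|\le|d(u)^4-\tilde d(u)^4|\le C\rho(b+\rho)^3 .$$
Considering $b\le\rho$ and $b>\rho$ separately gives
$$\sup_u\big||d(u)|-|\tilde d(u)|\big|=O(\rho). \tag{A.12}$$
After changing both signs if necessary, (A.6) implies that $D:=d(0)$ satisfies $D/\rho\to\infty$ and $\tilde d(0)=-D+O(\rho)$.

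*Step 2: the variances.* Take $I=[0,\rho]$ and $t=t_1$. Both $\log\langle\cos td\rangle_I$ and $\log\langle\cos t\tilde d\rangle_I$ equal $\log\cos tD+O(\rho D)$. By (A.11), $v-\tilde v=O(\rho D)=o(D^2)$.

Averaging over the same $I$ in (A.7) shows that $\int_0^1|V_t(d(0))-\tilde V_t(\tilde d(0))|dt\to0$. So $D\to0$, by (A.8). Expanding $V$ and $\tilde V$ in (A.11) at $t=t_1$ now gives
$$4t\{r(t)-r(2t)\}D\,(1+o(1))=O(D^3).$$
Since $|r(t)-r(2t)|\ge c|v|$, we have $v=O(D^2)$. Along a subsequence, $v/D^2$ and $\tilde v/D^2$ have a common limit $w$.

*Step 3: the sign.* Put
$$H_3(x,v)=x^3+3vx,\qquad H_5(x,v)=x^5+10vx^3+15v^2x.$$
For $x=O(D)$, expanding $e^{itx-vt^2/2}$ gives $V_t(x)=t^3H_3-t^5H_5/4+O(D^7)$. We solve the two equations that (A.11) provides at $t_1$ and $t_2$. On any interval where $d$ and $\tilde d$ are $O(D)$, this gives
$$\langle H_k(d,v)-H_k(\tilde d,\tilde v)\rangle_I=O(\rho^5/|I|+D^7),\qquad k=3,5. \tag{A.13}$$

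Suppose that $d(u)/D\to s$ and $\tilde d(u)/D\to-s$ along some sequence of points $u$. Apply (A.13) with $k=3$ on an interval of length $\rho$ containing $u$, and divide by $D^3$. The limit is $s(s^2+3w)=0$. Taking $u=0$ gives $w=-1/3$. Hence any such $s$ belongs to $\{-1,0,1\}$.

It follows that $d/D\to1$ uniformly on $[0,1]$. Otherwise, for some fixed $s_0\in(0,1/2)$ and along a subsequence, there is a first point $u$ with $|d(u)/D-1|=s_0$. By (A.12) and continuity, $\tilde d$ stays negative on $[0,u]$. This produces the excluded limit $s=1\pm s_0$. By (A.12) and continuity again, $\tilde d/D\to-1$ uniformly.

Finally, apply (A.13) with $k=5$ and $I=[0,1]$. The right side is $o(D^5)$. The left side, divided by $D^5$, tends to $2H_5(1,-1/3)=-4/3$. This contradiction proves (i).

**Proof of (ii).** Put $\beta=1/\ell$. By exchanging $Z$ and $\tilde Z$ and conjugating if necessary, we may assume that $D:=d(0)\ge|\tilde d(0)|$. Suppose that $D>\zeta$.

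Let $\langle\cdot\rangle$ denote the average over $[0,h]$. By hypothesis, there is a real number $\bar\xi$ such that
$$E(t)=\varphi_0(t)\langle e^{itd}\rangle-\tilde\varphi_0(t)\langle e^{it\tilde d}\rangle-it\varphi(t)\bar\xi$$
satisfies $\int_0^T|E|\le2K_0\ell^3N^{-1/2}$.

By (A.1), all three characteristic functions are at least $\varphi_{\min}=\ell^6N^{-1/2}$ on $[0,T]$. For $t\le T$, the phases $td(u)$ and $t\tilde d(u)$ vary over $[0,h]$ by at most $2LTh=o(\beta)$. Consider
$$I_1=\{t:\ \pi/2+\beta\le tD\le\pi/2+2\beta\},\qquad I_2=\{t:\ \pi+7\beta\le tD\le\pi+8\beta\}.$$
Both intervals lie in $[0,T]$ and have length at least $\beta/(2L)$. If $|E|\ge\varphi_{\min}\beta/2$ throughout either one, then $\int_0^T|E|\ge\ell^4N^{-1/2}/(4L)$. This is impossible for large $N$, and we use it to exclude two cases.

First, suppose that $|\tilde d(0)|\le(1-2\beta)D$. On $I_1$ we have $t|\tilde d(0)|\le\pi/2-\beta$. Thus $\langle\cos t\tilde d\rangle\ge0$, while $\langle\cos td\rangle\le-\beta/2$. So $\operatorname{Re}E\le-\varphi_{\min}\beta/2$ on $I_1$, which is impossible.

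Second, suppose that $\tilde d(0)<-(1-2\beta)D$. Write
$$\operatorname{Im}E=\varphi_0\langle\sin td\rangle+\tilde\varphi_0\langle\sin(-t\tilde d)\rangle-t\varphi\bar\xi .$$
If $\bar\xi\le0$, all three terms are nonnegative on $I_1$, and the first is at least $\varphi_{\min}/2$. If $\bar\xi>0$, use $I_2$, on which $-t\tilde d(0)\in[\pi+\beta/2,\pi+8\beta]$. There all three terms are nonpositive, and the first is at most $-\varphi_{\min}\beta$. Both possibilities are excluded.

Therefore $\tilde d(0)>(1-2\beta)D$, and $|d(0)-\tilde d(0)|\le2\beta D\le4L/\ell$. ∎

## REFERENCES

Biane, P., J. Pitman, & M. Yor (2001) Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bulletin of the American Mathematical Society* 38, 435–465.

Bordes, L., C. Delmas, & P. Vandekerkhove (2006) Semiparametric estimation of a two-component mixture model where one component is known. *Scandinavian Journal of Statistics* 33, 733–752.

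Butucea, C. & P. Vandekerkhove (2014) Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics* 41, 227–239.

Chib, S., E. Greenberg, & A. Simoni (2023) Nonparametric Bayes analysis of the sharp and fuzzy regression discontinuity designs. *Econometric Theory* 39, 481–533.

Feir, D., T. Lemieux, & V. Marmer (2016) Weak identification in fuzzy regression discontinuity designs. *Journal of Business & Economic Statistics* 34, 185–196.

Feller, A., E. Greif, N. Ho, L. Miratrix, & N. Pillai (2019) Weak separation in mixture models and implications for principal stratification. arXiv:1602.06595.

Gadat, S., J. Kahn, C. Marteau, & C. Maugis-Rabusseau (2020) Parameter recovery in two-component contamination mixtures: The $L^2$ strategy. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 56, 1391–1418.

Hahn, J., P. Todd, & W. Van der Klaauw (2001) Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69, 201–209.

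Hardt, M. & E. Price (2015) Tight bounds for learning a mixture of two Gaussians. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 753–760.

Heinrich, P. & J. Kahn (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics* 46, 2844–2870.

Hohmann, D. & H. Holzmann (2013) Semiparametric location mixtures with distinct components. *Statistics* 47, 348–362.

Hunter, D.R., S. Wang, & T.P. Hettmansperger (2007) Inference for mixtures of symmetric distributions. *The Annals of Statistics* 35, 224–251.

Imbens, G.W. & D.B. Rubin (1997) Bayesian inference for causal effects in randomized experiments with noncompliance. *The Annals of Statistics* 25, 305–327.

Manole, T. & N. Ho (2020) Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv:2006.00704.

Noack, C. & C. Rothe (2024) Bias-aware inference in fuzzy regression discontinuity designs. *Econometrica* 92, 687–711.

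Stone, C.J. (1980) Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics* 8, 1348–1360.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.
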